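# Online Fair Division with Predicted Types: A Threshold at Exponent $1-1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible items to agents with additive valuations who arrive in adversarial order. Each agent belongs to one of $k$ types, and her item values are within a factor $\beta$ of the prediction for her type. Kulkarni, Mehta and Shahkar showed that such errors cost at most a factor $\rho=\beta^2$ in the maximin share (MMS) guarantee. With Zhou's algorithm for exactly known types, this gives a ratio of $\Omega(1/(\rho\sqrt k))$.

We determine how far this can be improved when each agent reports her true valuation on arrival. For every fixed $\epsilon>0$, the best deterministic ratio, in the worst case over the number of agents, is

- $\Theta(1/\sqrt k)$ if $\rho\le\sqrt k$;
- $\Theta(1/\rho)$ if $\sqrt k\le\rho\le k^{1-1/e-\epsilon}$;
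- $\Theta(\log\rho/\rho)$ if $\rho\ge k^{1-1/e+\epsilon}$ and $\rho$ is known.

Errors may differ between agents of the same type. The same bounds hold when they may not, provided $\rho\le e^k$. The impossibility result in the middle range comes from a tree of types, along which the adversary tracks down the allocated items. Our algorithm for the last range shows that the exponent $1-1/e$ of this construction is optimal. If agents report only their types, we show that $1/(\rho\sqrt k)$ is the correct order. The results concern information, and we make no claim about running time.

## 1 Introduction

A planner who serves requests as they arrive often knows what kinds of request to expect, but has only estimates of what each kind needs. Kulkarni, Mehta and Shahkar [KMS25] formalized the first half of this situation as the OnlineKTypeFD problem. A set of indivisible items and a list of $k$ additive valuations are given. Then $n$ agents arrive one by one, each with a valuation from the list, and each must be given a bundle at once. The goal is to give every agent a large fraction of her maximin share [Bud11]. For adversarial arrivals they obtained the fraction $1/k$ and showed that the optimum is $O(1/\sqrt k)$. Zhou [Zho26] later proved that it is $(1+o(1))/\sqrt k$.

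For estimated valuations, [KMS25, Section 3.4] gives a general reduction. If every item value is predicted to within a factor $\beta$, then running an algorithm on the predictions loses at most a factor
$$\rho=\beta^2 .$$
The optimal ratio therefore lies between $\Omega(1/(\rho\sqrt k))$ and $O(1/\sqrt k)$. These are the best bounds we are aware of.

The reduction ignores what an agent says about herself when she arrives. Suppose that she reports her true valuation, so that predictions are needed only for the future. Errors still do damage, because an agent can raise her share by valuing the items that are already gone. The next example shows that this damage compounds. In it, we scale the predictions so that true values lie between $1$ and $\rho$ times the predicted ones.

**Example 1.1.** There are three agents and $b^5$ items, split into $b^3$ groups of size $b^2$. All predictions are binary. One type likes every item. There is also a type for each union of three groups, and a type for each triple of items inside a group. Thus $k=O(b^9)$. Let $\rho=b^5$, and suppose we promise a ratio above $9/b^5$.

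The first agent likes everything and must receive at least three items. The second agent likes three groups that contain three of these items, and she values those three items at $\rho$ each. Her share is at least $\rho$, so she must receive more than nine items. Three of them lie in one group. The third agent likes only that triple, and nothing is left for her. The best ratio is therefore $O(k^{-5/9})$, far below $1/\sqrt k$. ∎

This leads to the following question.

> **Q.** How do the number of types and the prediction error together determine the best ex-post MMS guarantee?

**Our Contributions.** Let $\alpha^*(k,\rho)$ be the best ratio that deterministic algorithms can guarantee for all $n$, when $\rho$ is known and each agent reports her true valuation. We determine it up to constant factors, except when $\rho=k^{1-1/e\pm o(1)}$.

**Theorem 1.2.** *Fix $\epsilon>0$. For $k\ge2$ and $\rho\ge1$,*
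$$
\alpha^*(k,\rho)=
\begin{cases}
\Theta(1/\sqrt k) & \text{if } \rho\le\sqrt k,\\[2pt]
\Theta_\epsilon(1/\rho) & \text{if } \sqrt k\le\rho\le k^{1-1/e-\epsilon},\\[2pt]
\Theta_\epsilon(\log\rho/\rho) & \text{if } \rho\ge k^{1-1/e+\epsilon}.
\end{cases}
$$

Thus the loss from having many types and the loss from prediction errors do not multiply. Every item value can be mispredicted by a factor of $k^{1/4}$ at only a constant-factor cost. Beyond that point, a ratio of order $1/\beta^2$ is the best possible until $\beta^2$ approaches $k^{1-1/e}$. After this threshold, exactly a logarithmic factor can be gained.

The first two bounds are attained by a single algorithm that does not know $\beta$. Our algorithms allow each agent her own error. In [KMS25], agents of one type share a true valuation, and Theorem 1.2 also holds in that model whenever $\rho\le e^k$. The reports are essential: an algorithm that sees only types cannot beat $O(1/(\rho\sqrt k))$ (Proposition 4.2).

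Section 2 sets up the model and the common tools. Section 3 states the four bounds behind Theorem 1.2 and explains their ideas. Sections 4, 5 and 6 contain the proofs.

**Other Related Work.**

*Agent arrivals.* The closest works are [KMS25] and [Zho26]. For two agents, our tree is the pair construction of [KMS25], in the form used in [Zho26, Proposition 7.1]. Our bag-filling routine draws one item from each block of a sorted list, a device that also appears in Zhou's bucket rule. Li, Lin, Miao and Wu [LLMW26] study agent arrivals for chores.

*Predictions with item arrivals.* Chen and Zhu [CZ26] consider arriving items when each MMS value is known to lie in an interval. The paper [UP26] improves a quadratic dependence on the prediction error to a linear one for MMS with a fixed number of agents. In these models all agents are present from the start, and the number of types plays no role.

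*Techniques.* We pass from randomized to deterministic algorithms by the argument of Ben-David, Borodin, Karp, Tardos and Wigderson [BBKTW94]. The logarithmic bound of Theorem 3.2 is an elementary argument in the spirit of the bounds for one-way trading [EFKT01]. The light sets of Section 6 are analogous to the cores of a graph [Sei83].

## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$. For a function $f$ on items, $f(S)=\sum_{g\in S}f(g)$.

### 2.1 Problem Setting

**Definition 2.1 (Predicted types).** An instance consists of a number of agents $n$, a finite item set $M$, and nonnegative additive predictions $\hat v_1,\dots,\hat v_k$. An arriving agent reports a type $j$ and her true additive valuation $v$, which satisfies
$$\hat v_j(g)/\beta\le v(g)\le\beta\,\hat v_j(g)\qquad\text{for all } g\in M.$$
She irrevocably receives a set of unallocated items. The adversary chooses each report after seeing all earlier allocations. Errors are *per type* if agents of the same type must report the same valuation.

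The maximin share $\mathsf{MMS}(v)$ is the maximum, over partitions of $M$ into $n$ bundles, of the least value of a bundle. An algorithm is *$\alpha$-MMS competitive* if every agent always receives value at least $\alpha\cdot\mathsf{MMS}(v)$ under her true valuation $v$. We let $\alpha^*(k,\rho)$ be the supremum of all $\alpha\le1$ such that every instance with at most $k$ types and $\beta=\sqrt\rho$ admits a deterministic $\alpha$-MMS competitive algorithm.

When $\beta$ is known, we divide the predictions by $\beta$ and work with the equivalent condition
$$\hat v_j(g)\le v(g)\le\rho\,\hat v_j(g).$$

**Lemma 2.2 ([BBKTW94]).** *Fix an instance. Suppose a randomized algorithm gives every agent $\alpha$ times her share with positive probability against every deterministic adaptive adversary. Then there is a deterministic $\alpha$-MMS competitive algorithm.*

*Proof.* The game has perfect information and bounded length. By backward induction, either the allocator has a winning strategy, or the adversary has a strategy that defeats every sequence of allocations. The hypothesis excludes the latter. ∎

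### 2.2 Single Steps and Rounds

Both of our algorithms have the following structure, for a target ratio $\alpha$.

If $\mathsf{MMS}(\hat v_j)=0$, then agents of type $j$ have share zero. They receive nothing, and we ignore such types. We scale every other type, together with its agents, so that $\mathsf{MMS}(\hat v_j)=1$. The true share $\mu$ of an agent then lies in $[1,\rho]$.

If the arriving agent values some unallocated item at $\alpha\mu$ or more, she receives that item alone. We call this a *single step*. Every other arrival is a *round*, and rounds are numbered $1,2,\dots$. At the start of round $i$, let

- $M_i$ be the set of items not allocated in single steps;
- $N_i=n-|M\setminus M_i|$;
- $X_i\subseteq M_i$ be the set of items allocated in earlier rounds;
- $R_i=M_i\setminus X_i$ be the set of unallocated items.

There are only $n$ agents, so for $\tau\le i$ we have
$$i\le N_i\le N_\tau,\qquad |M_\tau\setminus M_i|=N_\tau-N_i,\qquad \sum_{\tau\le i}\frac1{N_\tau}\le1. \tag{1}$$
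The agent of round $i$ has $v(g)<\alpha\mu$ for all $g\in R_i$. Deleting an item affects at most one bundle of her MMS partition, so
$$v(M_i\setminus Z)\ge (N_i-|Z|)\,\mu\qquad\text{for every } Z\subseteq M_i. \tag{2}$$

Let $\mathcal U$ be the set of integer powers of two in $[\rho^{-2},\rho]$. For a type $j$ and $u\in\mathcal U$, define the *level set* $L_{j,u}=\{g\in M:\hat v_j(g)\ge u\}$. Define $f_{j,u}:M\to[0,1]$ to be $0$ on $L_{j,u}$ and $\hat v_j(g)/u$ elsewhere.

### 2.3 Random Bag-Filling

In round $i$, the algorithm chooses a pool $S\subseteq R_i$ and a rate $p\in(0,1]$, and calls $\mathrm{Fill}(S,p)$. The call is *valid* if $p\,v(S)\ge4\alpha\mu$. If it is not valid, the algorithm aborts.

A valid call sorts $S$ by decreasing true value and cuts it into consecutive blocks of size $\lceil1/p\rceil$, padding the last block with dummy items of value zero. It goes through the blocks in order and *draws* one uniformly random element from each. It stops as soon as the drawn items are worth at least $\alpha\mu$, and gives them to the agent.

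**Lemma 2.3.** *A valid call always gives the agent value at least $\alpha\mu$.*

*Proof.* Each draw is worth at least the average of the next block, and the average of the first block is below $\alpha\mu$. Drawing from all blocks would therefore give value at least $v(S)/\lceil1/p\rceil-\alpha\mu\ge p\,v(S)/2-\alpha\mu\ge\alpha\mu$. ∎

We use one standard concentration bound. Suppose that before each draw a *score function* $M\to[0,1]$ is selected, depending on the history. The draw scores the value of this function at the drawn item, and dummies score zero. Let $Y$ be the total score so far, and let $A$ be the sum of the conditional expectations of these scores. If all score functions during $\mathrm{Fill}(S,p)$ are at most $f$, then the call adds at most $p\,f(S)$ to $A$.

**Lemma 2.4.** *Fix $\lambda>0$ and $0<\eta<1$. With probability at least $1-\eta$, at all times*
$$\lambda Y<\ln(1/\eta)+e^\lambda A .$$
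*The same holds conditionally on any history, if $Y$ and $A$ count only the later draws.*

*Proof.* A random variable $y\in[0,1]$ satisfies $\mathbb E e^{\lambda y}\le1+(e^\lambda-1)\mathbb Ey\le\exp(e^\lambda\mathbb Ey)$. Hence $\exp(\lambda Y-e^\lambda A)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it reaches $1/\eta$ with probability at most $\eta$. ∎

Taking $\lambda=\ln(z/a)$ gives, for $z>ea>0$,
$$\Pr[\text{at some time } Y\ge z \text{ and } A\le a]\le(ea/z)^z. \tag{3}$$

## 3 Technical Overview

### 3.1 Lower Bounds

**Theorem 3.1.** *Let $n\ge2$, $k\ge n^{3n+1}$ and $\rho\ge1$. There is an instance with $n$ agents, at most $k$ types and binary predictions on which no algorithm guarantees a ratio $\alpha\le 1$ larger than*
$$\max\left\{\frac{n^2}{\rho},\ \frac{3n^3}{k^{\,1-(1-1/n)^{n-1}}}\right\},$$
*even with per-type errors. For $n=2$ the first term can be omitted.*

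**Construction Idea.** The items are the leaves of a tree. The adversary keeps track of a node that contains $n$ allocated items, and each arrival moves it one level down. The types used at a level must be shared among all nodes of that level. A node with a budget of $K$ types can afford $K^{1/n}$ children, which leaves $K^{1-1/n}$ types for each child. After $n-1$ levels the exponent of the budget is $(1-1/n)^{n-1}$, which tends to $1/e$.

**Theorem 3.2.** *For all $k\ge1$ and $\rho>1$, we have $\alpha^*(k,\rho)\le\frac{\ln\rho}{\rho-1}$. With per-type errors and $k\ge\ln\rho$, no ratio above $\frac{2\ln\rho}{\rho-1}$ can be guaranteed.*

### 3.2 Any Number of Types

**Theorem 3.3.** *There is an absolute constant $c>0$ such that every instance admits a deterministic algorithm that does not know $\rho$ and is $c\cdot\min\{1/\sqrt k,\,1/\rho\}$-MMS competitive for every $\rho\ge1$.*

**Algorithm and Analysis Idea.** The essential case is $k\le\rho^2$ and $\alpha=c/\rho$. An item with predicted value $O(\alpha\mu)$ has true value $O(c\mu)$, so only a large number of such items can inflate a share. The sampling rate must grow from round to round to pay for them, but the total growth is only $O(\rho^{1/8})$. For the items with larger predicted values, we show that no type loses too many of them. The main risk is that some type loses two in the first round, and this has probability $O(k\alpha^2)$.

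### 3.3 Errors Above the Threshold

**Theorem 3.4.** *For every $1<\gamma<\frac e{e-1}$ there are $c_\gamma>0$ and $\rho_\gamma$ such that $\alpha^*(k,\rho)\ge c_\gamma\frac{\ln\rho}{\rho}$ whenever $\rho\ge\rho_\gamma$ and $k\le\rho^\gamma$.*

**Algorithm and Analysis Idea.** We must show that no family of types concentrates the allocated items much faster than the tree does. We avoid items that lie in too many small level sets, and show that there are few such items. We then take a union bound over only those level sets that have already lost an item.

Suppose the sampling rates so far sum to $P$. We show that any level set able to inflate a share has lost at most about a $P(\Lambda/P)^{1/N_i}$ fraction of its items, where $\Lambda\approx k/\rho$. This fraction determines the next rate. Each round thus multiplies $\ln(\Lambda/P)$ by about $1-1/N_i$. Initially $\Lambda/P\approx k$, so $P$ never grows much beyond $k^{1-1/e}/\rho$, which is small.

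### 3.4 Combining the Bounds

*Proof of Theorem 1.2.* Theorem 3.3 gives the guarantees in the first two ranges. Theorem 3.1 with $n=2$ gives $\alpha^*=O(1/\sqrt k)$. For the second range, fix $n$ with $(1-1/n)^{n-1}\le1/e+\epsilon$. Theorem 3.1 then gives $\alpha^*\le3n^3/\rho$. In both ranges, the values $k<n^{3n+1}$ are absorbed in the constants.

For the third range we may assume $\epsilon<1/e$. Apply Theorem 3.2, and Theorem 3.4 with $\gamma=1/(1-1/e+\epsilon)$. The values $\rho<\rho_\gamma$ are covered by Theorem 3.3. The whole argument also applies to per-type errors when $\rho\le e^k$. ∎

## 4 Non-existence of Better Algorithms

### 4.1 A Tree of Types

Fix integers $b_1,\dots,b_{n-1}\ge n$. Take a rooted tree of depth $n-1$ in which every node at depth $t-1$ has $b_t$ children. The items are its $m=b_1\cdots b_{n-1}$ leaves, and we identify a node with the set of leaves below it.

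One type is predicted to value every item at $1$. In addition, for every internal node and every set of $n$ of its children, there is a type predicted to value the items of these children at $1$ and all other items at $0$.

**Lemma 4.1.** *If an algorithm is $\alpha$-MMS competitive on this instance, with $\alpha\le1$, then $\alpha\le n^2/\min\{\rho,m\}$. If $n=2$, then $\alpha\le4/m$. The adversary uses each type at most once.*

*Proof.* Suppose that $\alpha m>n^2$ and $\alpha\rho>n^2$. For $t=1,\dots,n-1$, the adversary maintains the following invariant.

> **Invariant.** After agent $t$ is served, some node at depth $t-1$ contains at least $n$ allocated items.

Agent $1$ values every item at $1$. She must receive at least $\alpha\lfloor m/n\rfloor>n-1$ items, so the invariant holds at the root.

Suppose it holds after agent $t$, and let $Z$ be a set of $n$ allocated items in the node. Choose $n$ distinct children of the node whose union $U$ contains $Z$. Agent $t+1$ has the type of these children. Her true values are $\rho$ on $Z$, $1$ on $U\setminus Z$, and $0$ elsewhere. Her share is at least $\rho$, since the items of $Z$ can be placed in different bundles.

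If $t<n-1$, she must receive at least $\alpha\rho>n^2$ items from $U\setminus Z$. One of the $n$ children contains at least $n$ of them, so the invariant holds for $t+1$.

If $t=n-1$, the children are leaves, so $U=Z$. Agent $n$ has a positive share and receives value zero, which is a contradiction. For $n=2$, the assumption on $\alpha\rho$ was never used. ∎

*Proof of Theorem 3.1.* Put $K=k/n$, $\phi_t=(1-1/n)^{t-1}$ and $b_t=\lfloor K^{\phi_t/n}\rfloor$. Since $\phi_t\ge1/e$ for $t\le n$ and $K\ge n^{3n}$, we have $b_t\ge n$. Summing a geometric series gives $\sum_{\tau<t}\phi_\tau/n=1-\phi_t$. The number of types attached to nodes at depth $t-1$ is therefore
$$b_1\cdots b_{t-1}\binom{b_t}{n}\le K^{1-\phi_t}K^{\phi_t}=K .$$
In total there are at most $1+(n-1)K\le k$ types. Since $b_t\ge\frac n{n+1}K^{\phi_t/n}$, we have
$$m\ge K^{1-\phi_n}/e\ge k^{1-\phi_n}/(3n).$$
Now apply Lemma 4.1. ∎

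### 4.2 A Logarithmic Bound for Every $k$

*Proof of Theorem 3.2.* Take $m>n\rho$ items, all predicted at $1$. Each agent values the items allocated before her arrival at $\rho$ and the others at $1$. Let $x_t$ be the number of items given to the first $t$ agents, and let $y_t=m+(\rho-1)x_t$.

Agent $t$ has total value $y_{t-1}\ge m$. Placing items one at a time into the currently poorest bundle shows that her share is at least
$$y_{t-1}/n-\rho\ge(1-n\rho/m)\,y_{t-1}/n.$$
Every item she can receive is worth $1$ to her. An $\alpha$-MMS competitive algorithm must therefore have
$$y_t\ge y_{t-1}\left(1+\frac{\alpha(\rho-1)(1-n\rho/m)}{n}\right).$$
We have $y_0=m$ and $y_n\le\rho m$. Letting $m\to\infty$ shows that any ratio guaranteed on all these instances satisfies
$$\alpha\le\frac{n(\rho^{1/n}-1)}{\rho-1}.$$
Letting $n\to\infty$ proves the first claim. For per-type errors, take $n=k$, give each agent her own type, and use $e^x-1\le2x$ for $x=(\ln\rho)/k\le1$. ∎

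### 4.3 When Agents Report Only Their Types

**Proposition 4.2.** *If a deterministic algorithm sees only the types of the agents, the optimal ratio is $\Theta(1/(\rho\sqrt k))$, even with per-type errors.*

*Proof.* For exactly known types, [Zho26, Theorem 5.1] gives a deterministic algorithm with ratio $1/\sqrt{\max\{4096,k-1\}}$. As in [KMS25], running it on the predictions loses at most a factor $\rho$, because $v\ge\hat v_j$ and $\mathsf{MMS}(v)\le\rho\,\mathsf{MMS}(\hat v_j)$.

Conversely, first let $k\ge7$. Use the tree with $n=2$ and the largest $m$ such that $1+\binom m2\le k$. Then $m\ge4$ and $m=\Theta(\sqrt k)$. An algorithm with a positive ratio gives at most one item to a first agent of the all-ones type. Let her true value be $1$ on what she receives and $\rho$ on everything else. Her ratio is at most $1/(\rho\lfloor(m-1)/2\rfloor)$.

For $k<7$, take four agents and a single all-ones type on $4m$ items. Some agent receives at most $m$ items. Let the true valuation of the type be $1$ on her bundle and $\rho$ elsewhere. Her ratio is at most $m/(\rho\lfloor3m/4\rfloor)$, which is $O(1/\rho)$ for $m=4$. ∎

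## 5 An Algorithm for Any Number of Types

Theorem 3.3 follows from the next lemma.

**Lemma 5.1.** *There is a constant $\rho_0\ge1$ such that, if $\rho\ge\rho_0$ and $k\le\rho^2$, every instance admits a deterministic $\frac{1}{1000\rho}$-MMS competitive algorithm.*

*Proof of Theorem 3.3.* Let $\rho_1=\max\{\rho_0,\sqrt k\}$ and $\beta_1=\sqrt{\rho_1}$. In the scale of Definition 2.1, replace each reported value $v(g)$ by the nearest point $v'(g)$ of the interval $[\hat v_j(g)/\beta_1,\ \beta_1\hat v_j(g)]$. Run the algorithm of Lemma 5.1, with parameter $\rho_1$, on the reports $v'$.

If $\beta\le\beta_1$, then $v'=v$. Otherwise $v$ and $v'$ agree to within a factor $\beta/\beta_1$ on every bundle, and so do their shares. The ratio is therefore at least $\min\{1/\rho_1,1/\rho\}/1000$. ∎

### 5.1 Overview of Algorithm

For the rest of this section, $k\le\rho^2$, $\alpha=1/(1000\rho)$, and $\rho$ is sufficiently large.

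> **Algorithm 1.** Handle single steps as in Section 2.2. Set $P_1=1/\rho$. In round $i$:
>
> 1. Let $p_i=4\alpha/N_1$ if $i=1$, and $p_i=P_i\,\rho^{1/(8N_i)}/N_i$ otherwise.
> 2. Call $\mathrm{Fill}(R_i,p_i)$.
> 3. Set $P_{i+1}=P_i+p_i$.

In every round, $P_{i+1}\le P_i\,\rho^{1/(8N_i)}e^{1/N_i}$. By (1),
$$p_iN_i\le P_i\,\rho^{1/(8N_i)}\le e\rho^{-7/8}. \tag{4}$$
In particular $p_i\le1$.

### 5.2 Analysis

Fix a deterministic adversary. For each type $j$, fix an order of the items by nonincreasing predicted value. Let the *window* $W_{j,i}$ consist of the first $N_i$ items of $M_i$ in this order. By (1), $W_{j,i}\subseteq W_{j,\tau}$ for $\tau\le i$.

**Claim 5.2.** *With probability at least $3/4$, we have $|W_{j,i}\cap X_i|\le2N_i/3$ for all types $j$ and rounds $i$.*

*Proof.* Call a draw in round $\tau$ a *hit* for $j$ if it lands in $W_{j,\tau}$. The windows are nested, so every item of $W_{j,i}\cap X_i$ was a hit. Since $i\le N_i$, it suffices to show that, for each $t\ge1$, the first $t$ rounds contain fewer than $z_t=\lfloor2(t+1)/3\rfloor+1$ hits for $j$.

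Score each hit as $1$. Round $\tau$ then adds at most $p_\tau N_\tau$ to $A$. For $t=1$ we have $z_1=2$ and $A\le4\alpha$, so (3) bounds the failure probability by $(2e\alpha)^2$.

For $t\ge2$ we have $z_t\ge\max\{3,2t/3\}$, and $A\le te\rho^{-7/8}$ by (4). The failure probability is at most $(12\rho^{-7/8})^{z_t}$. Each integer equals $z_t$ for at most two values of $t$, so these terms sum to $O(\rho^{-21/8})$.

Summing over at most $\rho^2$ types gives $(2e/1000)^2+O(\rho^{-5/8})\le1/4$. ∎

**Claim 5.3.** *With probability at least $3/4$, the following holds for all rounds $i$, all functions $f=f_{j,u}$, and all integers $1\le\lambda\le\ln\rho$:*
$$\lambda f(X_i)\le3\ln\rho+e^\lambda P_i\,f(M_i)+e^\lambda\sum_{\tau<i}p_\tau N_\tau .$$

*Proof.* By (1), $f(R_\tau)\le f(M_i)+N_\tau$ for $\tau<i$. Also $\sum_{\tau<i}p_\tau\le P_i$. Apply Lemma 2.4 with $\eta=\rho^{-3}$, and take a union bound over the $O(\rho^2\log^2\rho)$ choices of $(j,u,\lambda)$. ∎

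*Proof of Lemma 5.1.* With probability at least $1/2$, the conclusions of both claims hold. We show that every call is then valid, which suffices by Lemmas 2.2 and 2.3. The first call is valid because $v(R_1)\ge N_1\mu$.

Consider a round $i\ge2$ whose agent has type $j$, and drop the subscript $i$. Choose $u\in\mathcal U$ with $\alpha\mu\le u<2\alpha\mu$. Let $f=f_{j,u}$ and $Z=L_{j,u}\cap(X\cup R)$.

No unallocated item is worth $\alpha\mu$, so $Z\subseteq X$. The set $Z$ is an initial segment of $X\cup R$ in the order of type $j$. Claim 5.2 thus gives $\min\{|Z|,N\}\le2N/3$, that is, $|Z|\le2N/3$. By (2),
$$N\mu/3\le v(R)+v(X\setminus Z)\le v(R)+\rho u\,f(X). \tag{5}$$

Take $\lambda=\lceil(\ln\rho)/(8N)\rceil$, so that $e^\lambda\le e\rho^{1/(8N)}$. By (4), $e^\lambda P\le1/2$ and $e^\lambda p_\tau N_\tau\le1$ for all $\tau<i$. Claim 5.3 gives
$$f(X)\le24N+e^\lambda P\,\bigl(f(X)+f(R)\bigr)+N,$$
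and hence $f(X)\le50N+2e^\lambda P\,f(R)$.

We substitute this into (5), using $\rho u\le\mu/500$, $uf(R)\le v(R)$, $e^\lambda P\le e\,pN$ and $\rho pN\ge1$. This gives
$$\frac{N\mu}3\le\frac{N\mu}{10}+(1+2e\rho pN)\,v(R)\le\frac{N\mu}{10}+7\rho pN\,v(R).$$
Thus $p\,v(R)\ge\mu/(30\rho)\ge4\alpha\mu$. ∎

## 6 An Algorithm Above the Threshold

We now prove Theorem 3.4. Throughout this section, $1<\gamma<\frac e{e-1}$ is fixed, $k\le\rho^\gamma$, and $\rho$ is sufficiently large in terms of $\gamma$. All asymptotic notation refers to $\rho\to\infty$ and is uniform in $n$ and $M$.

### 6.1 Notations and Parameter Selection

Since $\gamma(1-1/e)<1$, we can fix $\zeta\in(0,1/4)$ and $\delta>0$ such that
$$\gamma(1-r)\le1-1200\delta,\qquad\text{where } r=e^{-1/(1-2\zeta)}.$$
Put
$$\kappa=\frac{\zeta}{100},\qquad s=\delta\ln\rho,\qquad\alpha=\frac{\kappa s}{\rho},\qquad h=\rho^{\gamma-1+\delta},\qquad\Lambda=\rho^{\gamma-1+5\delta}.$$

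The algorithm uses two schedules. Both depend only on $N_1,N_2,\dots$, and both advance in every round. The first is
$$G_1=\rho^\delta,\qquad a_i=sG_i/N_i,\qquad G_{i+1}=G_i+a_i .$$
By (1),
$$\rho^\delta\le G_i\le\rho^\delta e^s=\rho^{2\delta},\qquad\sum_{\tau<i}a_\tau\le G_i. \tag{6}$$
For the second, let $q_i=\lceil(1-\zeta)N_i\rceil$, and set
$$P_1=D_1=\rho^{2\delta-1},\qquad P_{i+1}=P_i+\frac{sD_i}{N_i},\qquad D_i=e^7P_i\left(\frac{\Lambda}{P_i}\right)^{1/q_i}\ \text{ for } i\ge2.$$
The constant $1/e$ enters through the next lemma.

**Lemma 6.1.** *In every round, $P_i\le D_i\le\rho^{-4\delta}$.*

*Proof.* This is clear for $i=1$. Let $i\ge2$ and assume it for the earlier rounds. Then $P_i\le(1+s)\rho^{-4\delta}\le1\le\Lambda$. So $y_\tau=\ln(\Lambda/P_\tau)$ is nonnegative for all $\tau\le i$, and $D_i\ge e^7P_i$.

Let $\theta_1=1$ and $\theta_\tau=1-1/q_\tau$ for $\tau\ge2$. Then
$$P_{\tau+1}\le P_\tau\,e^{(1-\theta_\tau)y_\tau}\left(1+\frac{e^7s}{N_\tau}\right),\qquad\text{so}\qquad y_{\tau+1}\ge\theta_\tau y_\tau-\frac{e^7s}{N_\tau}.$$
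Iterating and using (1),
$$\ln(\Lambda/D_i)=\theta_iy_i-7\ge y_1\prod_{\tau=2}^i\theta_\tau-e^7s-7 .$$
We have $q_\tau\ge q_i\ge2$ for $\tau\le i$. Also $q_i-1\ge(1-2\zeta)(N_i-1)$, because $N_i\ge2$. Since $(1-1/q)^{q-1}\ge1/e$ for $q\ge2$,
$$\prod_{\tau=2}^i\theta_\tau\ge(1-1/q_i)^{N_i-1}\ge r .$$
Finally, $y_1\ge\gamma\ln\rho$ and $e^7<1097$. Hence
$$D_i\le e^7\rho^{\gamma(1-r)-1+1102\delta}\le\rho^{-4\delta}.\qquad∎$$

### 6.2 Light Items

Let $\mathcal L$ be the family of level sets, indexed by the pairs $(j,u)$. Then $|\mathcal L|=O(\rho^\gamma\log\rho)$. In round $i$, the *load* of an item $g$ in a set $E$ with $g\in E\subseteq M_i$ is
$$\sum_{L\in\mathcal L:\ g\in L}\min\left\{1,\frac{N_i}{|L\cap E|}\right\}.$$
Call $E$ *light* if each of its items has load at most $h$. Enlarging $E$ cannot increase the load of an item, so a union of light sets is light. Let $E_i$ be the largest light subset of $M_i$.

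**Lemma 6.2.** *(a) If $\tau\le i$, then $E_\tau\cap M_i\subseteq E_i$. (b) We have $|M_i\setminus E_i|\le N_i\,\rho^{1-\delta/2}$.*

*Proof.* (a) We show that $E_\tau\cap M_i$ is light in round $i$, by checking that no term of a load increases. Let $d=N_\tau-N_i$ and $x=|L\cap E_\tau|$. If $x\le N_\tau$, the old term of $L$ is $1$, which is the largest possible value. Otherwise, the new term is at most $(N_\tau-d)/(x-d)\le N_\tau/x$.

(b) Start from $E=M_i$ and repeatedly delete an item whose load exceeds $h$. The final set is light, so it suffices to count the deletions.

Level sets with $|L\cap E|>N_i|\mathcal L|$ contribute at most $1$ in total to any load. Each deleted item therefore gets more than $h-1$ of its load from the other level sets. Whenever a level set contributes to a deleted item, $|L\cap E|$ drops by one. So its total contribution of this kind is at most
$$\sum_{x=1}^{N_i|\mathcal L|}\min\{1,N_i/x\}\le N_i(1+\ln|\mathcal L|).$$
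The number of deletions is thus at most $N_i|\mathcal L|(1+\ln|\mathcal L|)/(h-1)=O(N_i\,\rho^{1-\delta}\log^2\rho)$. ∎

### 6.3 Overview of Algorithm

Let $F_i=R_i\cap E_i$ be the set of unallocated light items.

> **Algorithm 2.** Handle single steps as in Section 2.2. In round $i$, with an agent of type $j$:
>
> 1. *(Sparse round.)* If $(a_i/\rho)\,v(F_i)\ge4\alpha\mu$, call $\mathrm{Fill}(F_i,\ a_i/\rho)$.
> 2. *(Dense round.)* Otherwise, let $u$ be the smallest power of two that is at least $\alpha\mu\cdot\min\{1,2/a_i\}$. Call $\mathrm{Fill}(F_i\cap L_{j,u},\ sD_i/N_i)$.

By (6) and $1\le\mu\le\rho$, the threshold $u$ belongs to $\mathcal U$. Write $S_i$ and $p_i$ for the pool and the rate of round $i$. Since $G_i/\rho\le P_1\le D_i$, both kinds of round have $p_i\le sD_i/N_i\le1$. Hence $\sum_{\tau<i}p_\tau\le P_i$.

All pools consist of light items. Lemma 6.2(a) therefore shows that $E_i$ is the disjoint union of $X_i$ and $F_i$. Together with (1), it also shows that for $\tau<i$ and every $f:M\to[0,1]$,
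$$f(S_\tau)\le f(E_\tau)\le f(E_i)+N_\tau. \tag{7}$$

**Claim 6.3.** *If the call in a dense round $i$ is valid, then $N_i\le\rho^{3\delta}$ and the call allocates at most $a_i$ items.*

*Proof.* The pool is nonempty, and its items satisfy $u\le v(g)<\alpha\mu$. This forces $a_i>2$ and $u\ge2\alpha\mu/a_i$. The call stops after at most $\lceil a_i/2\rceil\le a_i$ real items. Moreover, $N_i=sG_i/a_i\le\rho^{3\delta}$. ∎

### 6.4 Analysis

Fix a deterministic adversary. Sparse calls are valid by definition, and two lemmas will show that dense calls are valid too. The first says that a level set which has lost many items has proportionally many left.

**Lemma 6.4.** *With probability $1-o(1)$, the following holds for every round $i\ge2$ and every $L\in\mathcal L$. If $|L\cap X_i|\ge q_i$, then $|L\cap X_i|\le D_i\,|L\cap F_i|$.*

*Proof.* If an item of $L$ is first drawn in round $\tau$, give $L$ the weight
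$$\omega_L=\frac1{\tau^2}\min\left\{1,\frac{N_\tau}{|L\cap E_\tau|}\right\}.$$
If no item of $L$ is ever drawn, let $\omega_L=0$.

*The expected total weight is small.* Condition on the history before the first draw of round $\tau$. In a sparse round, an item of $L$ is drawn with probability at most $p_\tau|L\cap E_\tau|$. The expected weight created in the round is therefore at most
$$\tau^{-2}|\mathcal L|\,p_\tau N_\tau\le\tau^{-2}|\mathcal L|\,s\rho^{2\delta-1}.$$
In a dense round, at most $a_\tau\le s\rho^{2\delta}$ items are drawn, each with load at most $h$. The weight created is at most $\tau^{-2}s\rho^{2\delta}h$. Both bounds are at most $\tau^{-2}\rho^{\gamma-1+4\delta}$, so
$$\mathbb E\sum_{L}\omega_L\le2\Lambda\rho^{-\delta}.$$

*A weighted union bound.* Fix $L$ and an integer $1\le\lambda\le\ln\rho$. Condition on the history up to and including the first draw from $L$, which determines $\omega_L$. Apply Lemma 2.4 to the later draws, with the indicator of $L$ as the score function and $\eta=\omega_L/\Lambda$. The total failure probability, over all $L$ and $\lambda$, is at most
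$$\ln\rho\cdot\mathbb E\sum_L\omega_L/\Lambda=o(1).$$

Assume that none of these failures occurs. Fix a round $i\ge2$ and a level set $L$, and write $x=|L\cap X_i|$ and $\sigma=|L\cap E_i|$. Suppose $x\ge q_i$. By (7), for every integer $1\le\lambda\le\ln\rho$,
$$\lambda(x-1)\le\ln(\Lambda/\omega_L)+e^\lambda P_i\,\sigma+e^\lambda\sum_{\tau<i}p_\tau N_\tau. \tag{8}$$

*The density bound.* Suppose for contradiction that $x>D_i(\sigma-x)$. Since $D_i\le1$, this gives $\sigma<2x/D_i$. Note also that $i\le N_i\le2x$. Take $\lambda=\lfloor\ln(D_i/P_i)\rfloor$, which lies in $[7,\ln\rho]$. We bound the three terms on the right of (8).

- By (7), $1/\omega_L\le i^2(1+\sigma)\le8x^2\sigma<16x^3/D_i$. Hence $\ln(\Lambda/\omega_L)<\ln(\Lambda/D_i)+3x$.
- We have $e^\lambda P_i\,\sigma\le D_i\sigma<2x$.
- A sparse round has $p_\tau N_\tau\le sP_1$, and an earlier dense round has $p_\tau N_\tau\le\rho^{3\delta}P_i$ by Claim 6.3. In both cases $e^\lambda p_\tau N_\tau\le\rho^{3\delta}D_i\le1/2$, by Lemma 6.1. The last term is thus at most $i/2\le x$.

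Since $\lambda>\ln(D_i/P_i)-1$, we obtain
$$(x-1)\ln(D_i/P_i)<\ln(\Lambda/D_i)+7x.$$
Add $\ln(D_i/P_i)$ to both sides and divide by $x$. As $x\ge q_i$ and $\Lambda\ge P_i$, this gives
$$\ln(D_i/P_i)<\frac{\ln(\Lambda/P_i)}{q_i}+7,$$
which contradicts the definition of $D_i$. ∎

The second lemma says that a round is dense only if most of the agent's share comes from allocated items with high predicted value.

**Lemma 6.5.** *With probability $1-o(1)$, in every dense round $i$ the set $Z=L_{j,u}\cap X_i$ satisfies $v(M_i\setminus Z)\le\zeta N_i\mu/2$.*

*Proof.* For each pair $(j,u)$, apply Lemma 2.4 with $\lambda=1$ and $\eta=\rho^{-3}$, using the score function $f_{j,u}$ in sparse rounds and $0$ in dense rounds. All these bounds hold with probability $1-o(1)$, and we assume that they do.

Fix a dense round $i$, and let $f=f_{j,u}$ for its type and threshold. Write $N,G,X,F$ for $N_i,G_i,X_i,F_i$. By Claim 6.3 and (6), earlier dense rounds allocated at most $G$ items. The rates of earlier sparse rounds sum to at most $G/\rho$, and each has $p_\tau N_\tau\le sG/\rho$. Hence (7) gives
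$$f(X)\le G+3\ln\rho+\frac{eG}{\rho}\bigl(f(X)+f(F)\bigr)+\frac{eNsG}{\rho}.$$
Since $3\ln\rho\le G$ and $eG/\rho\le1/2$,
$$f(X)\le4G+\frac{6G}{\rho}f(F)+\frac{6NsG}{\rho}. \tag{9}$$

Because the round is dense, $v(F)<4\kappa N\mu/G$. The choice of $u$ gives both $\rho u<4\kappa N\mu/G$ and $\rho u<2\kappa s\mu$. We multiply (9) by $\rho u$ and use $uf(F)\le v(F)$ to get
$$v(X\setminus Z)\le\rho u\,f(X)\le16\kappa N\mu+24\kappa N\mu+\frac{12s^2G}{\rho}\,\kappa N\mu\le41\kappa N\mu .$$

The items of $M_i\setminus E_i$ are unallocated, so each is worth less than $\alpha\mu$. By Lemma 6.2(b), their total value is at most $s\rho^{-\delta/2}\kappa N\mu\le\kappa N\mu$. Adding $v(F)\le4\kappa N\mu$ gives
$$v(M_i\setminus Z)\le46\kappa N\mu\le\zeta N\mu/2.\qquad∎$$

*Proof of Theorem 3.4.* Assume the conclusions of Lemmas 6.4 and 6.5. Consider a dense round $i$ with type $j$ and threshold $u$, and write $L_w=L_{j,w}$ and $Z=L_u\cap X_i$.

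By Lemma 6.5 and (2), $|Z|\ge(1-\zeta/2)N_i$. Hence $|Z|\ge q_i$, and in particular $i\ge2$. Let $w^*\ge u$ be the largest member of $\mathcal U$ with $|L_{w^*}\cap X_i|\ge q_i$. By Lemma 6.4,
$$|L_w\cap X_i|\le D_i\,|L_w\cap F_i|\qquad\text{for all } w\in\mathcal U \text{ with } u\le w\le w^*. \tag{10}$$
In particular $L_{w^*}$ contains an unallocated item. So $w^*<\alpha\mu\le\kappa s$, and thus $2w^*\in\mathcal U$.

By the choice of $w^*$, the set $Z'=L_{2w^*}\cap X_i$ has at most $q_i-1<(1-\zeta)N_i$ items. By (2), $v(M_i\setminus Z')\ge\zeta N_i\mu$. Together with Lemma 6.5, this gives $v(Z\setminus Z')\ge\zeta N_i\mu/2$.

Each item of $Z\setminus Z'$ has predicted value in $[w,2w)$ for some $w$ in the range of (10). Summing over this range,
$$\frac{\zeta N_i\mu}2\le\rho\sum_w2w\,|L_w\cap X_i|\le2\rho D_i\sum_w w\,|L_w\cap F_i|\le4\rho D_i\,v(F_i\cap L_u).$$
The last step holds because the powers of two up to $\hat v_j(g)$ sum to at most $2\hat v_j(g)\le2v(g)$. Therefore
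$$\frac{sD_i}{N_i}\,v(F_i\cap L_u)\ge\frac{\zeta s\mu}{8\rho}\ge4\alpha\mu,$$
and the call is valid.

By Lemma 2.3, Algorithm 2 gives every agent an $\alpha=\kappa\delta\ln\rho/\rho$ fraction of her share with probability $1-o(1)$. Lemma 2.2 completes the proof. ∎

## 7 Discussion

When agents report their true valuations, the guarantee $1/(\rho\sqrt k)$ can be improved to order $\min\{1/\sqrt k,1/\rho\}$. The tree construction rules out any further improvement for $\rho\le k^{1-1/e-\epsilon}$. For $\rho\ge k^{1-1/e+\epsilon}$, the further improvement is exactly logarithmic.

Several questions remain. In the window $\rho=k^{1-1/e\pm o(1)}$, our bounds leave a factor of $O(\log\rho)$. For per-type errors with $\rho>e^k$, we do not know whether the bound $k(\rho^{1/k}-1)/(\rho-1)$ from Section 4.2 has the right order. Finally, our deterministic algorithms come from Lemma 2.2, and it would be useful to have efficient versions with good constants.
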